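\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\title{How Fast Can the Auxiliary Gaussian Sampler Mix?\\
Lower Bounds for Ising and Potts Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The auxiliary Gaussian sampler updates all $n$ spins of a $q$-color Potts model at once, using a positive semidefinite shift $B$ of the coupling matrix. Margossian, Zhong and Mukherjee proved that it mixes in $O(\log n)$ iterations at high temperature, and for the cold Curie-Weiss model when a color permutation is added. They asked for matching lower bounds. We prove a lower bound for every $B$ with bounded absolute row sums, on either side of any phase transition. It shows that the first of their bounds has the right order on all regular graphs, and that the second has the right order as well. When moreover $\|B\|_2$ stays below a constant less than $2$, we determine the mixing time within a factor $O(\log\log n)$, and characterize the matrices for which its order is $\log n$. In general the sampler can be much faster. For a fixed inverse temperature $\beta<2$, the smallest mixing time over coupling matrices of unit spectral norm, with the usual bounded scalar shift, is $\frac12\sqrt{\log n/\log(q/\beta)}+O(\log\log n)$.
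\end{abstract}

\noindent\textbf{Keywords:} Potts models, auxiliary variables, Gibbs sampling, mixing time, lower bounds

\section{Introduction}\label{sec:intro}

The Potts model assigns one of $q\ge2$ colors to each of $n$ sites. Given an inverse temperature $\beta>0$ and a symmetric coupling matrix $A$ with zero diagonal, a configuration $x\in[q]^n$ has probability
\begin{equation}\label{eq:potts}
 \pi(x)\propto\exp\Big(\frac\beta2\sum_{i,j=1}^nA_{ij}1\{x_i=x_j\}\Big).
\end{equation}
The case $q=2$ is the Ising model. We allow entries of both signs in $A$.

The auxiliary Gaussian (AG) sampler of \citet{MS} alternates between $x$ and a Gaussian variable, given which the sites are independent. It is built from a positive semidefinite matrix $B=\beta(A+\lambda I)$. \citet{MZM} gave efficient versions for Potts models and for low-rank couplings, and bounded their mixing times. Write $\|B\|_1=\max_j\sum_i|B_{ij}|$. Two of their results are
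\begin{align}
 \tmix(\epsilon)&\le\Big\lceil\frac{\log(n/\epsilon)}{\log(4/(q\|B\|_1))}\Big\rceil
 &&\text{if }\|B\|_1<4/q,\label{eq:hot}\\
 \tmix(\epsilon)&=O(\log n)
 &&\text{for the Curie-Weiss model with }\beta>q,\label{eq:cold}
\end{align}
where in \eqref{eq:cold} the colors are randomly permuted after each iteration. They leave matching lower bounds for \eqref{eq:hot} and \eqref{eq:cold} as an open problem.

For single-site samplers, a logarithmic number of sweeps is necessary in great generality. \citet{HS} proved this on graphs of bounded degree, and \citet{DP} for the ferromagnetic Ising model on any graph. On the complete graph, sharp results are known for the heat bath \citep{Cuff} and the systematic scan \citep{BR}. The AG sampler is neither local nor, in general, monotone, and it leaves no site waiting for its first update. Work on the Gaussian representation has concentrated on functional inequalities, and thus on upper bounds \citep{BB,CE,HST,Sym}. We know of no earlier lower bound for the AG sampler that applies to general couplings.

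Our first contribution is such a bound (Theorem~\ref{thm:lower}). It needs only that $\|B\|_1$ be bounded, and holds with or without the permutation step. It gives $\tmix=\Omega(\log n)$ on every regular graph at every fixed temperature, and so supplies the lower bounds requested for \eqref{eq:hot} and \eqref{eq:cold}. A variant for the spectral norm covers the Sherrington-Kirkpatrick (SK) model.

Our second contribution is an upper bound in terms of the same function of $B$, valid for $\|B\|_2<2$ (Theorem~\ref{thm:upper}). Where both theorems apply, they agree within a factor $O(\log\log n)$. There, the mixing time has order $\log n$ exactly when $v'Bv$ is bounded away from zero for some unit vector $v$ with polynomially small entries.

Finally, we find how far below $\log n$ the sampler can go (Theorem~\ref{thm:sharp}). For fixed $\beta<2$, the infimum of the mixing time over $\|A\|_2=1$ and admissible shifts $\lambda\le2$ is
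\[
 \frac12\sqrt{\frac{\log n}{\log(q/\beta)}}+O(\log\log n).
\]
So the AG sampler does obey a universal lower bound, but its order is $\sqrt{\log n}$.

\section{The Sampler and its Profile}\label{sec:sampler}

In this section, we write the regular and low-rank samplers in a common form, and introduce the quantity that governs our bounds. We use $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, on vectors and on $\R^{n\times q}$. The spectral norm is $\|\cdot\|_2$.

\subsection{Auxiliary Gaussian for a general matrix}

Let $B\ne0$ be positive semidefinite, with $B_{ij}=\beta A_{ij}$ for $i\ne j$, and put $U=B^{1/2}$. Let $Y(x)\in\R^{n\times q}$ have entries $1\{x_i=\ell\}$, so that $\pi(x)\propto\exp(|UY(x)|^2/2)$. Let $S(h)=(e^{h_\ell}/\sum_re^{h_r})_{\ell\in[q]}$ be the softmax map. From the state $x$, one iteration of the AG sampler does the following.
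\begin{itemize}
 \item Draw $Z=UY(x)+\Xi$, where $\Xi\in\R^{n\times q}$ has independent $N(0,1)$ entries.
 \item Draw the new state from $\nu_Z$, where $\nu_z:=\bigotimes_{i=1}^nS((Uz)_i)$ and $(Uz)_i$ is the $i$th row of $Uz$.
\end{itemize}
This is the block Gibbs sampler for the joint density proportional to
\begin{equation}\label{eq:joint}
 \exp\big(-|z|^2/2+\langle Uz,Y(x)\rangle\big).
\end{equation}
Given $x$, the columns of $UZ$ are independent Gaussians with covariance $B$, whose means are the columns of $BY(x)$. The chain on $[q]^n$ is therefore the regular sampler of \citet{MZM} when $B$ is invertible, and their low-rank sampler otherwise. Their choice $B=\beta(A+\lambda I)$, with $\lambda\ge|\lambda_{\min}(A)|$, has constant diagonal. We call it a \emph{scalar shift}.

\subsection{The permutation step}

One may apply a uniformly random permutation of the colors after each iteration. The sampler commutes with these permutations, so at any time $t\ge1$ the effect is that of a single permutation applied at the end. This cannot increase the total variation distance to $\pi$, and it leaves the expectations of permutation invariant functions unchanged. We prove upper bounds without the step, and lower bounds using invariant functions. \emph{All our bounds on the mixing time hold for both versions of the sampler.}

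\subsection{The profile of $B$}

\begin{definition}
For $k>0$, let
\[
 F(k):=\max\big\{u'Bu:\ u\in[-1,1]^n,\ |u|^2\le k\big\},\qquad \phi(k):=F(k)/k .
\]
We call $\phi$ the \emph{profile} of $B$, and define
\[
 T_-(B):=\max_{1\le k\le n}\frac{\log k}{\log(2+1/\phi(k))}.
\]
If $\|B\|_2\le2$, let $k_0=n$ and $k_{j+1}=F(k_j)/4$, and define $T_+(B):=\min\{j:k_j\le1\}$.
\end{definition}

The function $F$ is nondecreasing. By rescaling $u$, the profile is nonincreasing, and $0<\phi\le\|B\|_2$. Informally, $\phi(k)$ is the top eigenvalue of $B$ among directions spread over at least $k$ sites. A bias in such a direction can start at $\sqrt k$ times the size of its random fluctuations. Both $T_-$ and $T_+$ count the iterations needed to remove it.

\section{Bounds on the Mixing Time}\label{sec:results}

Let $d(t)$ be the total variation distance between $\pi$ and the law of the sampler after $t$ iterations, maximized over the initial state. For $\epsilon\in(0,1)$, let $\tmix(\epsilon)=\min\{t:d(t)\le\epsilon\}$. The results of this section are proved in Sections~\ref{sec:lower}--\ref{sec:sharp} and Appendix~\ref{app:gap}.

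\begin{theorem}\label{thm:lower}
For any $q\ge2$, $K\ge1$ and $\epsilon\in(0,1)$, there are constants $c>0$ and $C>K$, depending only on $q,K,\epsilon$, such that the following hold.
\begin{itemize}
 \item[(a)] If $\|B\|_1\le K$, then $\tmix(\epsilon)\ge c\,T_-(B)-1$.
 \item[(b)] If $\|B\|_2\le K$ and every diagonal entry of $B$ equals $\theta$, then
 \[
  \tmix(\epsilon)\ge\frac{\log n}{2\log(C/\theta)}-1 .
 \]
\end{itemize}
\end{theorem}

\begin{remark}
The constant $K$ is arbitrary, so there is no high temperature assumption.
\begin{itemize}
 \item Let $A$ be the adjacency matrix of a regular graph divided by its degree, and let $\lambda\le2$. Then $\|B\|_1\le3\beta$, and the all-ones vector gives $\phi(n)\ge\beta$. Uniformly over bounded $\beta$ and all degrees,
 \[
  \tmix(\epsilon)\ge\frac{c\log n}{\log(2+1/\beta)}-1 .
 \]
 This matches the order of \eqref{eq:hot} in $n$, and also its dependence on $\beta$ as $\beta\to0$.
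 \item For the Curie-Weiss model, the low-rank sampler uses $B=\beta\mathbf 1\mathbf 1'/n$. This is a special case of the above, so the mixing time in \eqref{eq:cold} is $\Theta(\log n)$.
 \item For the SK model, the extreme eigenvalues of $A$ converge in probability to $\pm2$. For any fixed $\beta$ and any bounded scalar shift, part (b) gives $\tmix(\epsilon)=\Omega(\log n)$ with probability tending to one.
\end{itemize}
\end{remark}

At high temperature, the profile also gives an upper bound.

\begin{theorem}\label{thm:upper}
Assume that $\|B\|_2\le b_0<2$. For any $\epsilon\in(0,1)$,
\[
 \tmix(\epsilon)\le C\big(1+T_+(B)+\log\epsilon^{-1}\big),
\]
where $C$ depends only on $q,b_0$. Moreover, $T_+(B)\le C(1+T_-(B))\log\log n$ for $n\ge3$.
\end{theorem}

\begin{remark}
Since $\|B\|_2\le\|B\|_1$, the condition $\|B\|_2<2$ is weaker than the one in \eqref{eq:hot}. The conclusion can also be of smaller order. Consider the Hopfield model with $m\ge n^2$ patterns and $\lambda=|\lambda_{\min}(A)|$. As noted by \citet{MZM}, $\|A\|_2=O_P(\sqrt{n/m})$. Hence $T_+(B)\le3$ with probability tending to one, and the sampler mixes in $O(1)$ iterations.
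\end{remark}

Together, the two theorems decide when the order $\log n$ is correct.

\begin{corollary}\label{cor:criterion}
Fix $q$ and $\epsilon$, and let $B_n$ be $n\times n$ matrices as above with $\sup_n\|B_n\|_1<\infty$ and $\sup_n\|B_n\|_2<2$. Then $\tmix(\epsilon)=\Theta(\log n)$ if and only if there is $c>0$ such that, for all large $n$, some unit vector $v$ satisfies
\[
 v'B_nv\ge c,\qquad \|v\|_\infty\le n^{-c}.
\]
\end{corollary}

The factor $\log\log n$ between the theorems cannot be removed by any bound that knows the profile only up to a constant factor.

\begin{proposition}\label{prop:gap}
Let $q=2$. For infinitely many $n$, there are positive semidefinite matrices $B$ and $\tilde B$, with $\|B\|_1,\|\tilde B\|_1\le1/2$, whose profiles agree within a factor $2$, and such that $\tmix(1/4)\ge c\log\log n$ for $B$ while $\tmix(1/4)\le8$ for $\tilde B$. Here $c>0$ is an absolute constant.
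\end{proposition}

We now turn to bounds that are uniform in the coupling matrix. With a scalar shift, two effects compete. If the diagonal entry $\theta=\beta\lambda$ is large, each site remembers its own color, which costs about $\log n/\log(1/\theta)$ iterations. If $\theta$ is small, the top eigenvector must be spread over about $1/\theta$ sites, which costs about $\log(1/\theta)$ iterations.

\begin{corollary}\label{cor:universal}
Assume that $B$ has constant diagonal, $\|B\|_1\le K$ and $\|B\|_2\ge1/K$. Then $\tmix(\epsilon)\ge c\sqrt{\log n}-1$, where $c>0$ depends only on $q,K,\epsilon$.
\end{corollary}

For $\beta<2$, we can drop the assumption on $\|B\|_1$ and find the best constant.

\begin{theorem}\label{thm:sharp}
Fix $q\ge2$, $\beta\in(0,2)$ and $\epsilon\in(0,1)$. Consider the AG sampler with $B=\beta(A+\lambda I)$, where $A$ ranges over symmetric $n\times n$ matrices with zero diagonal and $\|A\|_2=1$, and $|\lambda_{\min}(A)|\le\lambda\le2$. As $n\to\infty$,
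\[
 \inf_{A,\lambda}\tmix(\epsilon)=\frac12\sqrt{\frac{\log n}{\log(q/\beta)}}+O(\log\log n).
\]
Up to the error term, the infimum is attained by a clique on $\big\lceil\exp\sqrt{\log(q/\beta)\log n}\,\big\rceil$ sites, with the other sites isolated.
\end{theorem}

\begin{remark}
The scalar shift matters in the last two results. If the diagonal may vary, a model with a single weak edge has bounded $F$, and Theorem~\ref{thm:upper} gives mixing in $O(1)$ iterations.
\end{remark}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

The proof has three steps. First, we reduce the problem to finding a linear statistic whose mean at time $t$ depends strongly on the starting point. Next, we use reversibility to show that this mean has a nonnegligible derivative somewhere. Finally, we show that along a well spread direction the derivative changes slowly, so that it can be integrated over a long interval.

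In this section, $C$ and $c$ are positive constants that depend only on $q,K,\epsilon$. Their values may differ between occurrences.

\subsection{Notation and preliminary lemmas}

Let $P$ be the transition operator of the sampler without the permutation step. Let $Q$ be the transition operator of the auxiliary chain $Z_0,Z_1,\dots$, so that
\[
 QG(z)=\sum_x\nu_z(x)\,\E\,G(UY(x)+\Xi).
\]
Its stationary law $\pi_Z$ is the marginal of \eqref{eq:joint}. Write
\[
 b=\|B\|_2,\qquad \theta=\max_iB_{ii}\le b .
\]
With $p=S((Uz)_i)$, let $\Sigma_i(z)=\mathrm{diag}(p)-pp'$, which is the Jacobian of $S$ at $(Uz)_i$. Put $\sigma(z)=\max_i\|\Sigma_i(z)\|_2$. For $y\in\R^q$, the number $y'\Sigma_iy$ is a variance, so it is at most $(\max y-\min y)^2/4\le|y|^2/2$. Hence $\sigma\le1/2$.

The next two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:gradient}
For every Lipschitz $G:\R^{n\times q}\to\R$, every $z$ and every $t\ge1$,
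\begin{align}
 |\nabla QG(z)|^2&\le\big(e^\theta b\,\sigma(z)\big)^2\,Q|\nabla G|^2(z),\label{eq:gradient}\\
 \Var\big(G(Z_t)\mid Z_0=z\big)&\le V_t\,Q^t|\nabla G|^2(z),\label{eq:poincare}
\end{align}
where $V_t:=(1+e^{2\theta}b/2)\sum_{s=0}^{t-1}(e^\theta b/2)^{2s}$. In particular, $V_t\le C^t$ if $b\le K$.
\end{lemma}

Let $\chi=(1,-1,0,\dots,0)'/\sqrt2\in\R^q$. To a unit vector $u\in\R^n$ we associate the unit direction $u\chi'\in\R^{n\times q}$. We write $\partial_u$ for the derivative in this direction, and $f_u(z):=\langle u\chi',z\rangle$.

\begin{lemma}\label{lem:hessian}
If $\|B\|_1\le K$, then $|\partial_u^2Q^tf_u(z)|\le C^t\|Uu\|_\infty$ for all unit vectors $u$, all $z$ and all $t\ge1$.
\end{lemma}

We write $\osc(G)=\sup G-\inf G$. The following lemma needs no concentration under $\pi$, which is why it can be used at low temperature.

\begin{lemma}\label{lem:tv}
There is $C_0$, depending only on $q,\epsilon$, such that if $t\ge1$ and $\osc(Q^tf_u)\ge C_0\sqrt{V_t}$ for some unit vector $u$, then $\tmix(\epsilon)\ge t$.
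\end{lemma}

\begin{proof}
Let $\delta=(1-\epsilon)/4$, $r=\sqrt{V_t/\delta}$ and $M=\lceil q!/\delta\rceil$, and take $C_0=3M/\sqrt\delta$. Since $Q^tf_u$ is continuous, there are $z_1,\dots,z_M$ whose values $a_j=Q^tf_u(z_j)$ are at least $3r$ apart. The sets $E_j=\{z:|f_u(z)-a_j|\le r\}$ are disjoint. By \eqref{eq:poincare} and Chebyshev's inequality, $Q^t(z_j,E_j)\ge1-\delta$.

Let $\tilde E_j$ be the union of the images of $E_j$ under all permutations of the columns. As $\pi_Z$ is invariant under these permutations, $\sum_j\pi_Z(\tilde E_j)\le q!$. Choose $j$ with $\pi_Z(\tilde E_j)\le\delta$, and put $g(x)=\mathbb P(UY(x)+\Xi\in\tilde E_j)$. This function takes values in $[0,1]$ and is invariant under color permutations. Its mean under $\pi$ is at most $\delta$. Its mean after $t-1$ iterations from the initial law $\nu_{z_j}$ is $Q^t(z_j,\tilde E_j)\ge1-\delta$. Hence $d(t-1)\ge1-2\delta>\epsilon$.
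\end{proof}

\subsection{The response to a change of starting point}

For a unit vector $u$ and $t\ge0$, define
\[
 R_t(u):=\E_{\pi_Z}\big[\partial_uQ^tf_u\big],\qquad s_i:=\E_{\pi_Z}\big[\chi'\Sigma_i\chi\big].
\]
The next proposition is the main step. The identity in it is a fluctuation-dissipation relation in the sense of \citet{Kubo}. We combine it with the positivity of two-block Gibbs samplers \citep{LWK}. Spectral positivity is also an ingredient in the work of \citet{HS}.

\begin{proposition}\label{prop:response}
For every $B$, every unit vector $u$ and every $t\ge1$,
\[
 \E_{\pi_Z}\big[f_u\,Q^tf_u\big]\ \ge\ R_t(u)\ \ge\ R_1(u)^t,\qquad R_1(u)=\sum_{i=1}^ns_i\,(Uu)_i^2 .
\]
\end{proposition}

\begin{proof}
Let $X\sim\pi$ and $Z=UY(X)+\Xi$. Given $Z$, the law of $X$ is $\nu_Z$, so $\E[f_u(UY(X))\mid Z]=Qf_u(Z)$. For smooth Lipschitz $G$, Gaussian integration by parts in $\Xi$ gives
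\[
 \E\,\partial_uG(Z)=\E\big[f_u(\Xi)G(Z)\big]=\E\big[(f_u-Qf_u)(Z)\,G(Z)\big].
\]
The operator $Q$ is a self-adjoint, positive semidefinite contraction of $L^2(\pi_Z)$, because
\[
 \E[G_1(Z)\,QG_2(Z)]=\E\big[\E[G_1(Z)\mid X]\,\E[G_2(Z)\mid X]\big].
\]
Let $\omega$ be the spectral measure of $f_u$, which is supported on $[0,1]$. Taking $G=Q^tf_u$ above, we get
\[
 R_t(u)=\int\mu^t(1-\mu)\,\omega(d\mu)\le\int\mu^t\,\omega(d\mu)=\E_{\pi_Z}[f_u\,Q^tf_u].
\]
Since $R_0(u)=1$, the measure $(1-\mu)\omega(d\mu)$ has total mass one. Jensen's inequality gives $R_t(u)\ge R_1(u)^t$. The formula for $R_1(u)$ follows by differentiating
\begin{equation}\label{eq:Qf}
 Qf_u(z)=\sum_{i=1}^n(Uu)_i\,\chi'S((Uz)_i).
\end{equation}
\end{proof}

We also need a lower bound on the $s_i$. With $p=S((Uz)_i)$ we have $\chi'\Sigma_i(z)\chi\ge2p_1p_2$. Given $X=x$, the row $(UZ)_i$ is Gaussian with mean $(BY(x))_i$ and covariance $B_{ii}I_q$. So if $b\le K$, then
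\begin{equation}\label{eq:si}
 \E\big[\chi'\Sigma_i(Z)\chi\mid X=x\big]\ge c\qquad\text{whenever }|(BY(x))_i|\le2K .
\end{equation}

\subsection{Proof of part (a)}

Fix $k\in[1,n]$ and write $\phi=\phi(k)\le K$. Dividing a maximizer for $F(k)$ by $\sqrt k$, we obtain $v$ with
\[
 |v|\le1,\qquad\|v\|_\infty\le k^{-1/2},\qquad v'Bv=\phi .
\]
Then $u=Uv/\sqrt\phi$ is a unit vector, and $Uu=Bv/\sqrt\phi$. Since $|Bv|\ge v'Bv$,
\[
 |Uu|^2\ge\phi,\qquad\|Uu\|_\infty\le K/\sqrt{k\phi}.
\]
As $\|B\|_1\le K$, the condition in \eqref{eq:si} holds for all $i$ and $x$. Thus $R_1(u)\ge c\phi$.

Let $t\ge1$. By Proposition~\ref{prop:response}, there is $z$ with $\partial_uQ^tf_u(z)\ge R:=(c\phi)^t$. The function $\gamma(s)=Q^tf_u(z+su\chi')$ has $\gamma'(0)\ge R$, and $|\gamma''|\le L:=C^t/\sqrt{k\phi}$ by Lemma~\ref{lem:hessian}. Therefore
\[
 \osc(Q^tf_u)\ge\gamma(R/L)-\gamma(0)\ge\frac{R^2}{2L}\ge(c\phi)^{3t}\sqrt k .
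\]
Since $V_t\le C^t$, Lemma~\ref{lem:tv} applies whenever $(C/\phi)^{3t}\le\sqrt k$, for a suitable $C>K$. Hence
\[
 \tmix(\epsilon)\ge\frac{\log k}{6\log(C/\phi)}-1\ge\frac{c\log k}{\log(2+1/\phi)}-1 .
\]
Maximizing over $k$ completes the proof.

\subsection{Proof of part (b)}

For every $x$ we have $|BY(x)|^2\le K^2n$, so the condition in \eqref{eq:si} holds at $n/2$ sites or more. Thus $\sum_is_i\ge cn$. With $e_1,\dots,e_n$ the standard basis of $\R^n$,
\[
 \sum_{j=1}^nR_1(e_j)=\sum_{i,j}s_iU_{ij}^2=\theta\sum_is_i\ge c\theta n .
\]
By Proposition~\ref{prop:response} and convexity, for $t\ge1$,
\[
 \E_{\pi_Z}\sum_{j=1}^n(Q^tf_{e_j})^2=\sum_{j=1}^n\E_{\pi_Z}\big[f_{e_j}Q^{2t}f_{e_j}\big]\ge\sum_{j=1}^nR_1(e_j)^{2t}\ge n(c\theta)^{2t}.
\]
So for some $z$, the vector $(Q^tf_{e_j}(z))_{j\in[n]}$ has length at least $\sqrt n(c\theta)^t$. If $u$ is its direction, then $Q^tf_u(z)\ge\sqrt n(c\theta)^t$. On the other hand, exchanging colors $1$ and $2$ shows that $Q^tf_u(0)=0$. Lemma~\ref{lem:tv} thus applies whenever $(C/\theta)^t\le\sqrt n$, which proves part (b).

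\section{Proofs of Theorem \ref{thm:upper} and Corollaries \ref{cor:criterion} and \ref{cor:universal}}\label{sec:upper}

\subsection{Proof of Theorem \ref{thm:upper}}

We use the log-concavity of $\pi_Z$, an idea due to \citet{BB}. The linear contraction in the next lemma is of a known type \citep[see][]{AJKPV,CE}. What we add is the bound by $F$, a nonlinear data processing inequality in the spirit of \citet{PW}.

\begin{lemma}\label{lem:entropy}
Assume that $b<2$. For a law $\rho\neq\pi$ on $[q]^n$, let $D=\KL(\rho\,|\,\pi)$. Then
\[
 \KL(\rho P\,|\,\pi)\le\min\Big\{\frac b2D,\ \frac{q+1}{2-b}F(D)\Big\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:joint}, up to a constant,
\[
 -\log\pi_Z(z)=|z|^2/2-\sum_i\log\sum_\ell e^{(Uz)_{i\ell}} .
\]
As $\sigma\le1/2$, the Hessian of this function is at least $(1-b/2)I$. By the criterion of \citet{BE}, every smooth density $\xi$ satisfies $\KL(\xi\,|\,\pi_Z)\le(2-b)^{-1}\E_\xi|\nabla\log(\xi/\pi_Z)|^2$.

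Let $X\sim\rho$, let $Z=UY(X)+\Xi$ have density $\xi$, and let $\rho_z$ be the law of $X$ given $Z=z$. Differentiating the two Gaussian mixtures gives $\nabla\log(\xi/\pi_Z)(z)=UW(z)$, where
\[
 W(z):=\E_{\rho_z}Y-\E_{\nu_z}Y\in[-1,1]^{n\times q}.
\]
With $D_Z=\KL(\xi\,|\,\pi_Z)$, data processing then yields
\begin{equation}\label{eq:fisher}
 \KL(\rho P\,|\,\pi)\le D_Z\le\frac1{2-b}\,\E|UW(Z)|^2 .
\end{equation}

Each row $W_i$ has zero sum, so $|W_i|^2\le\frac12\|W_i\|_1^2$. By Pinsker's inequality, this is at most the divergence between the $i$th marginals of $\rho_z$ and $\nu_z$. Since $\nu_z$ is a product measure, these divergences sum to at most $\KL(\rho_z\,|\,\nu_z)$. The chain rule now gives
\[
 \E|W(Z)|^2\le\E\,\KL(\rho_Z\,|\,\nu_Z)=D-D_Z .
\]
Using $|UW|^2\le b|W|^2$ in \eqref{eq:fisher}, we get $(2-b)D_Z\le b(D-D_Z)$, which is the first bound.

For the second, the monotonicity of $F$ and $\phi$ shows that every $w\in[-1,1]^n$ satisfies $w'Bw\le F(D)(1+|w|^2/D)$. Summing over the $q$ columns of $W(Z)$ gives $\E|UW(Z)|^2\le(q+1)F(D)$.
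\end{proof}

Let $D_t$ be the divergence from $\pi$ after $t$ iterations from a fixed state. Since $0\le|UY|^2\le2n$, we have $D_0\le n(\log q+1)$. Choose an integer $s\ge1$, depending only on $q,b_0$, such that
\[
 (b_0/2)^s(\log q+1)\le1,\qquad(b_0/2)^{s-1}\frac{q+1}{2-b_0}\le\frac14 .
\]
By Lemma~\ref{lem:entropy}, $D_s\le n$, and $D_t\le k$ implies $D_{t+s}\le F(k)/4$. By induction, $D_{s(j+1)}\le k_j$. The divergence is thus at most $1$ after $s(1+T_+(B))$ iterations, and it shrinks by a factor $b_0/2$ at each later one. Pinsker's inequality gives the bound on $\tmix(\epsilon)$.

It remains to compare $T_+(B)$ with $T:=1+T_-(B)$. For $\phi\le2$ we have $(4/\phi)^2\ge2+1/\phi$. So as long as $k_j>1$,
\[
 \log k_j-\log k_{j+1}=\log\frac4{\phi(k_j)}\ge\max\Big\{\log2,\ \frac{\log k_j}{2T}\Big\}.
\]
Within $\lceil2T\log\log n\rceil$ steps we reach $\log k_j\le1$, and two more steps give $k_j\le1$.

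\subsection{Proof of Corollary \ref{cor:criterion}}

Since $k_{j+1}\le k_j/2$, Theorem~\ref{thm:upper} always gives $\tmix(\epsilon)=O(\log n)$. If $v$ is as in the statement, then $n^{2c}\le n$, and the vector $n^cv$ shows that $\phi(n^{2c})\ge c$. Theorem~\ref{thm:lower}(a) gives $\tmix(\epsilon)=\Omega(\log n)$.

Conversely, suppose that $\tmix(\epsilon)=\Omega(\log n)$, and let $\eta\in(0,1)$. If $\phi(n^\eta)<\eta$, then $k_{j+1}\le\eta k_j/4$ as long as $k_j\ge n^\eta$, and so
\[
 T_+(B_n)\le\Big(\frac1{\log(4/\eta)}+\frac\eta{\log2}\Big)\log n+2 .
\]
For a small enough fixed $\eta$ and all large $n$, this contradicts Theorem~\ref{thm:upper}. Hence some $u\in[-1,1]^n$ has $|u|^2\le n^\eta$ and $u'B_nu\ge\eta n^\eta$. It follows that $|u|^2\ge\eta n^\eta/2$. The unit vector $v=u/|u|$ has $v'B_nv\ge\eta$ and $\|v\|_\infty\le\sqrt{2/\eta}\,n^{-\eta/2}$, so $c=\eta/3$ works.

\subsection{Proof of Corollary \ref{cor:universal}}

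Averaging $u'Bu$ over random signs $u\in\{\pm1\}^n$ gives $\phi(n)\ge\theta$. If $v$ is a top unit eigenvector, then $B\succeq bvv'$, so $\|v\|_\infty^2\le\theta/b$. Thus $\phi(b/\theta)=b\ge1/K$, and $b/\theta\in[1,n]$. Put $y=\log(b/\theta)\ge0$ and $y_0=\log(2+K)$. Then $\log(2+1/\theta)\le y_0+y$, and
\[
 T_-(B)\ge\max\Big\{\frac y{y_0},\ \frac{\log n}{y_0+y}\Big\}\ge c\sqrt{\log n}.
\]
The result follows from Theorem~\ref{thm:lower}(a).

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

In this section $n$ is large, and $C,c$ depend only on $q,\beta,\epsilon$. Put
\[
 a=\log(q/\beta)>0,\qquad\tau=\frac12\sqrt{\frac{\log n}a},\qquad\text{so that}\quad\log n=4a\tau^2 .
\]

\subsection{The lower bound}

Here $\theta=\beta\lambda$ and $b\le6$. If $\theta\ge e^{-2a\tau}$, Theorem~\ref{thm:lower}(b) gives
\[
 \tmix(\epsilon)\ge\frac{4a\tau^2}{4a\tau+C}-1\ge\tau-C .
\]
So assume that $\theta<e^{-2a\tau}$. Then $|\lambda_{\min}(A)|\le\lambda<1$, so the top eigenvalue of $A$ is $1$ and $b=\beta+\theta$. In particular, $e^\theta b/2\le1-c$. By Lemma~\ref{lem:gradient}, $Q$ does not increase Lipschitz constants, and $V_t\le C$ for all $t$.

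Let $u$ be a top unit eigenvector of $B$, and set $\eta=1/\log n$ and $r=\eta/\sqrt\theta\ge e^{a\tau}/\log n$. We start the auxiliary chain from $z=su\chi'$, where $s\in[0,r]$.

\paragraph{Step 1: all fields stay small.}
For a site $i$ and colors $\ell\ne\ell'$, the function $G(z)=(Uz)_{i\ell}-(Uz)_{i\ell'}$ has Lipschitz constant $\sqrt{2\theta}$. By symmetry $Q^jG(0)=0$, and hence $|Q^jG(z)|\le\sqrt{2\theta}\,r=\sqrt2\eta$ for all $j\ge0$.

Under a law with Poincar\'e constant $V$, a $1$-Lipschitz function deviates from its mean by more than $y$ with probability at most $C_1e^{-c_1y/\sqrt V}$, where $C_1,c_1>0$ are absolute constants \citep{GM}. By \eqref{eq:poincare}, we get $\mathbb P(|G(Z_j)|>3\eta)\le Ce^{-cr}$. Since $r/\log n\to\infty$, a union bound shows that with probability at least $1-1/n$, we have $|G(Z_j)|\le3\eta$ for all $i,\ell,\ell'$ and all $0\le j\le\tau$. On this event,
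\begin{equation}\label{eq:good}
 \|\Sigma_i(Z_j)-\Sigma_*\|_2\le C\eta\quad\text{for all }i\text{ and }j\le\tau,\qquad\text{where }\Sigma_*:=\frac1q\Big(I_q-\frac1q\mathbf 1\mathbf 1'\Big).
\end{equation}

\paragraph{Step 2: the mean evolves almost linearly.}
Let $H=Qf_u-(b/q)f_u$. We have $Bu=bu$ and $\Sigma_*\chi=\chi/q$. So by \eqref{eq:Qf},
\[
 |\nabla H|\le b\max_i\|\Sigma_i-\Sigma_*\|_2 .
\]
Iterating \eqref{eq:gradient} gives
\[
 |\nabla Q^jH(z)|^2\le\E\Big[|\nabla H(Z_j)|^2\prod_{l=0}^{j-1}\big(e^\theta b\,\sigma(Z_l)\big)^2\Big].
\]
Each number $e^\theta b\,\sigma(Z_l)$ is at most $1$, and is at most $(1+C\eta)b/q$ on the event \eqref{eq:good}. Therefore, for $j\le\tau$,
\[
 |\nabla Q^jH(z)|^2\le C\eta^2\big((1+C\eta)b/q\big)^{2j}+C/n\le C\eta^2(b/q)^{2j},
\]
where we used $\eta\tau\to0$ and $\eta^2e^{-2a\tau}\ge1/n$. Now
\[
 Q^tf_u=(b/q)^tf_u+\sum_{j=0}^{t-1}(b/q)^{t-1-j}Q^jH .
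\]
So for $1\le t\le\tau$,
\[
 \partial_uQ^tf_u(su\chi')\ge(b/q)^t(1-Ct\eta)\ge\tfrac12e^{-at}.
\]
Integrating over $s\in[0,r]$, we obtain $\osc(Q^tf_u)\ge e^{a(\tau-t)}/(2\log n)$. As $V_t\le C$, Lemma~\ref{lem:tv} gives $\tmix(\epsilon)\ge\tau-C\log\log n$.

\subsection{The upper bound}

Let $m=\lceil e^{2a\tau}\rceil$, which is less than $n$. Put $A_{ij}=1/(m-1)$ for distinct $i,j\le m$, and $A_{ij}=0$ otherwise. Then $\|A\|_2=1$, and we take $\lambda=|\lambda_{\min}(A)|=1/(m-1)$. With $\theta=\beta/(m-1)$, the matrix $B$ is the direct sum of $\theta\mathbf 1\mathbf 1'$ on the clique and $\theta I$ on the other sites, and $b=\theta m\le2-c$. Without the permutation step, the clique and the isolated sites all evolve independently. It suffices to show that both parts are within $o(1)$ of stationarity at time $\lceil\tau+C\log\log n\rceil$, from any initial state.

\paragraph{Step 1: the isolated sites.}
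By color symmetry, the transition matrix of one such site is $\mu I_q+(1-\mu)\mathbf 1\mathbf 1'/q$ for some $\mu$. At stationarity, two successive colors are independent draws from $S(h)$ given the field $h=(UZ)_i$ between them. Computing the probability that they agree, we find
\[
 \mu(1-1/q)=\E|S(h)-\mathbf 1/q|^2\le\tfrac14\E|h|^2=\tfrac14(\theta^2+q\theta).
\]
So $0\le\mu\le Ce^{-2a\tau}$. At time $t$, the joint law of the isolated sites has chi-square divergence at most $(1+(q-1)\mu^{2t})^n-1$ from the uniform law. For $t\ge\tau+\log\log n$, this tends to zero, because
\[
 n\mu^{2t}\le\exp\big(4a\tau^2-2t(2a\tau-C)\big)\to0 .
\]

\paragraph{Step 2: the clique.}
Let $p_t$ be the vector of color proportions in the clique, and $y_t=|p_t-\mathbf 1/q|$. All sites of the clique see the same field $bp_t+\sqrt\theta g_t$, where $g_t\sim N(0,I_q)$. Hence $\E|p_{t+1}-S(bp_t)|^2\le C/m$. Put $t_0=\lceil\tau\rceil$ and $\zeta=(\log n)/\sqrt m$. By Markov's inequality, with probability $1-o(1)$ we have $|p_{t+1}-S(bp_t)|\le\zeta$ for all $t<t_0$.

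The map $S$ is $\frac12$-Lipschitz, and its Jacobian at constant vectors is $\Sigma_*$. So on this event,
\[
 y_{t+1}\le\frac b2y_t+\zeta,\qquad y_{t+1}\le\frac bq(1+Cy_t)y_t+\zeta\qquad(t<t_0).
\]
The first inequality gives $y_t\le(b/2)^t+C\zeta$, and thus $\prod_{t<t_0}(1+Cy_t)\le C$. Iterating the second then gives $y_{t_0}\le C(b/q)^{t_0}+C\zeta\le C\zeta$.

Now fix any state of the clique whose proportions $p$ satisfy $|p-\mathbf 1/q|\le C\zeta$. Apply \eqref{eq:fisher} to the clique, with $\rho$ the point mass at this state. One iteration later, the divergence from stationarity is at most
\[
 \frac{\theta m^2}{2-b}\,\E\big|p-S(bp+\sqrt\theta g)\big|^2\le Cm(\zeta^2+\theta)\le C\log^2n,\qquad g\sim N(0,I_q).
\]
By Lemma~\ref{lem:entropy}, another $C\log\log n$ iterations bring it to $o(1)$. Pinsker's inequality completes the proof of Theorem~\ref{thm:sharp}.

\section{Discussion}

The bounds \eqref{eq:hot} and \eqref{eq:cold} have the correct order on regular graphs and on the Curie-Weiss model, respectively. For general couplings the order $\log n$ can fail. At high temperature and with bounded row sums, it is correct precisely when $B$ acts with constant strength on a direction spread over polynomially many sites.

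Several questions remain. We do not know whether Theorem~\ref{thm:lower}(a) holds when only $\|B\|_2$ is bounded, even at high temperature. The difficulty is that $B$ can then concentrate a well spread vector on a few sites, and the proof of Lemma~\ref{lem:hessian} no longer applies. Theorem~\ref{thm:sharp} covers the whole high temperature phase of the Curie-Weiss model when $q=2$, but for $q\ge3$ it is natural to ask whether it persists up to the spinodal point. Finally, Proposition~\ref{prop:gap} resembles the result of \citet{Kozma} on the precision of the spectral profile of a Markov chain. It would be useful to find a simple function of $B$ that determines the mixing time up to constants.

\appendix

\section{Deferred proofs from Section \ref{sec:lower}}\label{app:lemmas}

We write $x^{i\to\ell}$ for the configuration $x$ with the color of site $i$ set to $\ell$.

\subsection{Proof of Lemma \ref{lem:gradient}}

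Let $g(x)=\E\,G(UY(x)+\Xi)$ and $W=U\nabla G$. Fix $x$, a site $i$ and colors $\ell,\ell'$. As $z_s$, $s\in[0,1]$, runs along the segment from $UY(x^{i\to\ell'})$ to $UY(x^{i\to\ell})$,
\[
 g(x^{i\to\ell})-g(x^{i\to\ell'})=\int_0^1\E\,(W_{i\ell}-W_{i\ell'})(z_s+\Xi)\,ds .
\]
We have $|z_s-UY(x)|^2\le2B_{ii}\le2\theta$. So the likelihood ratio of $N(z_s,I)$ to $N(UY(x),I)$ has second moment at most $e^{2\theta}$ under the latter law. By the Cauchy-Schwarz inequality,
\[
 \big(g(x^{i\to\ell})-g(x^{i\to\ell'})\big)^2\le e^{2\theta}\,\E\,(W_{i\ell}-W_{i\ell'})^2(UY(x)+\Xi).
\]
For $p=S((Uz)_i)$ and $y\in\R^q$, we have $\frac12\sum_{\ell,\ell'}p_\ell p_{\ell'}(y_\ell-y_{\ell'})^2=y'\Sigma_i(z)y\le\sigma(z)|y|^2$. The Efron-Stein inequality for the product measure $\nu_z$ therefore gives
\begin{equation}\label{eq:es}
 \Var_{\nu_z}(g)\le e^{2\theta}\sigma(z)\,Q|W|^2(z)\le e^{2\theta}b\,\sigma(z)\,Q|\nabla G|^2(z).
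\end{equation}

Since $\nu_z(x)\propto\exp\langle Uz,Y(x)\rangle$, the derivative of $QG$ in a unit direction $w$ is $\Cov_{\nu_z}(\langle Uw,Y\rangle,g)$. Also $\Var_{\nu_z}\langle Uw,Y\rangle\le b\,\sigma(z)$. Together with \eqref{eq:es}, this proves \eqref{eq:gradient}.

Conditioning on the intermediate configuration, and using the Gaussian Poincar\'e inequality and \eqref{eq:es}, we get
\[
 \Var(G(Z_1)\mid Z_0=z)\le(1+e^{2\theta}b/2)\,Q|\nabla G|^2(z).
\]
Apply this to each increment of the martingale $(Q^{t-j}G(Z_j))_{0\le j\le t}$. It follows that
\[
 \Var(G(Z_t)\mid Z_0=z)\le(1+e^{2\theta}b/2)\sum_{s=0}^{t-1}Q^{t-s}|\nabla Q^sG|^2(z).
\]
By \eqref{eq:gradient}, $|\nabla Q^sG|^2\le(e^\theta b/2)^{2s}Q^s|\nabla G|^2$, which proves \eqref{eq:poincare}.

\subsection{Proof of Lemma \ref{lem:hessian}}

For $g:[q]^n\to\R$, let $\delta_{ii}(g)$ be the largest absolute change in $g$ caused by recoloring site $i$. For $i\ne j$, let $\delta_{ij}(g)$ be the largest absolute mixed second difference of $g$ in the sites $i$ and $j$. The matrix $\delta(g)$ is symmetric, and we put $N(g)=\|\delta(g)\|_1$.

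For $h\in\R^{n\times q}$, let $\hat g(h)$ be the mean of $g$ under $\bigotimes_iS(h_i)$. This is a multilinear function of the vectors $S(h_i)$. The first and second derivatives of $S$ are bounded vectors whose entries sum to zero. Hence, for directions $w,\tilde w\in\R^{n\times q}$ with rows $w_i,\tilde w_i$,
\begin{equation}\label{eq:hat}
 |\langle\nabla\hat g,w\rangle|\le C\sum_i\delta_{ii}(g)|w_i|,\qquad
 |\nabla^2\hat g(w,\tilde w)|\le C\sum_{i,j}\delta_{ij}(g)|w_i||\tilde w_j| .
\end{equation}

Now $Pg(x)=\E\,\hat g(BY(x)+U\Xi)$. Recoloring site $k$ shifts the argument by a matrix whose $i$th row has norm $\sqrt2|B_{ik}|$, and shifts due to different sites add. So by \eqref{eq:hat}, for $k\ne l$,
\[
 \delta_{kk}(Pg)\le C\sum_i|B_{ik}|\,\delta_{ii}(g),\qquad
 \delta_{kl}(Pg)\le C\sum_{i,j}|B_{ik}|\,\delta_{ij}(g)\,|B_{jl}| .
\]
Summing over $l$ and using $\|B\|_1\le K$, we obtain $N(Pg)\le CN(g)$.

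Take $g(x)=f_u(UY(x))=\sum_i(Uu)_i\chi_{x_i}$, for which $N(g)\le\sqrt2\|Uu\|_\infty$. With $g_t=P^{t-1}g$, we have $Q^tf_u(z)=\hat g_t(Uz)$. Apply \eqref{eq:hat} with $w=\tilde w=Uu\chi'$. Since $\|\delta(g_t)\|_2\le N(g_t)$ and $|Uu|^2\le K$,
\[
 |\partial_u^2Q^tf_u|\le C\,N(g_t)\,|Uu|^2\le C^t\|Uu\|_\infty .
\]

\section{Proof of Proposition \ref{prop:gap}}\label{app:gap}

Let $r$ be large and even. Split the sites into blocks $I_0,\dots,I_r$ of sizes $n_j=16^{2^j}$, so that $n_{j+1}=n_j^2$ and $r$ is of order $\log\log n$. Define
\[
 w_j=n_j^{-3/4}\mathbf 1_{I_j}+n_j^{-5/4}\mathbf 1_{I_{j+1}},\qquad B=\frac14\sum_{j=0}^{r-1}w_jw_j' ,
\]
and let $\tilde B$ be the block diagonal part of $B$. Consider a row of $B$ indexed by a site of $I_j$. Its entries in $I_{j+1}$ sum to $1/4$ when $j<r$. Its other entries sum to at most $(2n_j^{-1/2}+n_j^{-1/4})/4\le n_j^{-1/4}/2$, and its diagonal entry is at most $1/n_j$. In particular, $\|\tilde B\|_1\le\|B\|_1\le1/2$.

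Each $w_j$ meets two blocks, so $B\preceq2\tilde B$. Also, $u'\tilde Bu$ is the average of $u'Bu$ over independent sign changes of $u$ on the blocks. The two profiles therefore agree within a factor $2$.

For $\tilde B$, the blocks evolve independently, and block $j$ has spectral norm at most $n_j^{-1/4}$. Its initial divergence is at most $2n_j$. By Lemma~\ref{lem:entropy}, the total divergence after $8$ iterations is at most $\sum_j2n_j(n_j^{-1/4}/2)^8\le2^{-7}$. Pinsker's inequality gives $\tmix(1/4)\le8$.

For $B$, code the colors as $\pm1$ and let $M_j(t)$ be the average spin in $I_j$ at time $t$. Put $\psi(y)=\tanh(y/8)$. Apart from the Gaussian noise, the row sums above give each spin of $I_j$, $j<r$, a conditional mean within $n_j^{-1/4}/4$ of $\psi(M_{j+1}(t))$. The Gaussian noise and the sampling noise change $M_j(t+1)$ by $O(1/n_j)$ in mean square. By Chebyshev's inequality,
\[
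 \mathbb P\Big(\big|M_j(t+1)-\psi(M_{j+1}(t))\big|>n_j^{-1/4}\Big)=O(n_j^{-1/2}).
\]
Apply this with $j=r-t-1$ for $0\le t<r/2$, and put $\zeta=n_{r/2}^{-1/4}$. Since $\psi$ is $\frac18$-Lipschitz, with probability $1-o(1)$,
\[
 \big|M_{r/2}(r/2)-\psi^{(r/2)}(M_r(0))\big|\le2\zeta,
\]
where $\psi^{(r/2)}$ is the $(r/2)$-fold iterate of $\psi$. Now $\psi^{(r/2)}(0)=0$, whereas $\psi^{(r/2)}(1)\ge16^{-r/2}>4\zeta$. So at time $r/2$, the permutation invariant statistic $|M_{r/2}|$ separates a start with $M_r(0)=0$ from a start with $M_r(0)=1$, with probability $1-o(1)$. Hence $d(r/2)\ge1/2-o(1)$, and $\tmix(1/4)>r/2$.

\end{document}
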